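# On SGD's Failure at Saddle Points: Restarting and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) avoids strict saddle points, but with standard learning rates it can stall at degenerate ones. It has been asked whether restarting the learning rate, at times chosen from the data, can guarantee that SGD avoids stationary points which are not minimizers. We settle this question for real analytic risks, standard Gaussian gradient noise and Robbins–Monro learning rates. The answer is yes in dimensions one to four, and no in every higher dimension. For $d\ge5$, a single polynomial has a saddle which captures SGD with positive probability under every such learning rate rule, even a rule which knows the polynomial. For $d\le4$, a single restart rule, which sees only stochastic gradients, almost surely avoids every non-minimizer of every analytic risk.

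## 1 Introduction

SGD attempts to minimize a risk $R(\theta)=\mathbb E[l(Z,\theta)]$ over $\theta\in\mathbb R^d$ through the iteration

$$\theta_{k+1}=\theta_k-\alpha_kG_{k+1},\qquad G_{k+1}=\nabla R(\theta_k)+\xi_{k+1},\tag{1}$$

where $\xi_{k+1}$ is the sampling noise and $\alpha_k\ge0$ is the learning rate. The classical requirement on the learning rate is that of Robbins and Monro (1951),

$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad\sum_k\alpha_k^2<\infty.\tag{2}$$

Under (2), a limit of SGD is a stationary point. With sufficiently rich noise and standard learning rates, it is not a strict saddle, that is, a point where the Hessian has a negative eigenvalue (Pemantle, 1990; Brandière and Duflo, 1996; Mertikopoulos et al., 2020; Qiu et al., 2026).

Degenerate saddles are less well understood. In one dimension, Pemantle (1991) showed that a flat inflection point can be a limit. When $|R'(\theta)|\asymp|\theta|^m$, Karatapanis (2018) showed that the rate $k^{-p}$ escapes the inflection for $\frac12<p<\frac12+\frac1{2m}$ and can fail for larger $p$. Thus each power law satisfying (2) is defeated by some saddle, yet each of these saddles is escaped by some power law satisfying (2).

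This suggests that a better learning rate might remove the difficulty. Patel (2017) attributed stalling to the decay of the learning rate and, extending Loshchilov and Hutter (2016), proposed restarting it at random stopping times. He asked whether such a strategy can guarantee the avoidance of stationary points which are not minimizers. We determine when this is possible under (2). Specifically,

1. in Section 2, we construct a polynomial in each dimension $d\ge5$ whose saddle stalls every Robbins–Monro rule. In high dimension, the obstruction extends to rules which decay much more slowly than (2) allows.
2. in Section 3, we construct a Robbins–Monro restart rule for $d\le4$ which avoids every non-minimizer of every analytic risk. Stationary points may be arbitrarily degenerate and need not be isolated.

Other work on degenerate saddles addresses different questions. Anandkumar and Ge (2016) find third-order local minima and show that the fourth-order problem is NP-hard. Our obstruction is not computational, since it holds for one known function in a fixed dimension. Azizian et al. (2024) treat constant learning rates. The recent counterexamples of Li (2026) and of Li and Hu (2026) concern subgradient methods on nonsmooth functions. We know of no earlier analytic example which defeats all Robbins–Monro rules under non-degenerate noise, nor of an earlier Robbins–Monro rule which succeeds on all analytic risks in a given dimension.

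We conclude in Section 4. The proofs are in the appendix.

## 2 Stalling

Subsection 2.1 defines the problem and the learning rates under consideration. Subsection 2.2 states the impossibility result, and Subsection 2.3 explains its mechanism.

### 2.1 Problem Definition

Throughout, $R:\mathbb R^d\to\mathbb R$ is real analytic and $\xi_1,\xi_2,\ldots$ are independent $N(0,I_d)$ vectors. The noise therefore excites every direction equally at every point. We write $|\cdot|$ for the Euclidean norm.

Let $\{\mathcal F_k\}$ be a filtration such that $\theta_0,G_1,\ldots,G_k$ are $\mathcal F_k$-measurable and $\xi_{k+1}$ is independent of $\mathcal F_k$. A *rule* is a sequence of $\mathcal F_k$-measurable learning rates $\alpha_k\ge0$. For $q>1$, a rule is *$q$-admissible* if there is a constant $B<\infty$ such that, almost surely,

$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad\sum_k\alpha_k^q\le B.$$

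A *Robbins–Monro rule* is a $2$-admissible rule. This includes every deterministic sequence satisfying (2), whether monotone or not. It also includes restarts at arbitrary stopping times, provided the total budget is respected. Some damping of the restarts is necessary: resetting the rate to a fixed value infinitely often prevents the iterates from converging.

**Problem 1 (Avoidance).** Find a Robbins–Monro rule such that, for every analytic $R$ on $\mathbb R^d$ and every $\theta_0$,

$$\mathbb P\left[\theta_k\text{ converges to a point which is not a local minimizer of }R\right]=0.$$

### 2.2 One Saddle Stalls Every Learning Rate

**Theorem 1.** *Let $d\ge5$, and let either $q=2$ or $2<q<(d-1)/2$. There are a coercive polynomial $R$ on $\mathbb R^d$ and a constant $C$ such that the origin is an isolated stationary point of $R$, is not a local minimizer, and has the following properties.*

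1. *For every $q$-admissible rule and every $\theta_0$, we have $\mathbb P[\theta_k\to0]>0$.*
2. *If $\theta_0\sim N(0,r^2I_d)$ with $0\le r\le1$, then every rule with $\sum_k\alpha_k=\infty$ almost surely satisfies*
$$\mathbb P[\theta_k\to0]\ge1-C\Big(r^2+\mathbb E\sum_k\alpha_k^q\Big).$$

The polynomial is chosen before the rule, so the rule may be designed with full knowledge of it. For $d=5$ and $q=2$, write $\theta=(x,u,v)\in\mathbb R\times\mathbb R^3\times\mathbb R$. The polynomial is then

$$R(\theta)=v^6\left(|u|^2+v^2-x^{24}\right)+|\theta|^{98}.\tag{3}$$

Larger values of $q$ cover slowly decaying rates. If $d\ge5$ and $p>2/(d-1)$, then one polynomial stalls every rule which satisfies $\sum_k\alpha_k=\infty$ and $\alpha_k\le\gamma(k+1)^{-p}$ for some constant $\gamma$.

### 2.3 Mechanism of Stalling

We first argue informally. Measure time by $\sum\alpha_k^2$. On this clock the noise is a Brownian motion, and the learning rate controls only the strength of the drift $-\nabla R$.

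In (3), the set $\{R<0\}$ lies inside the thin region $|u|\le x^{12}$. Since $u$ is three-dimensional, the noise is unlikely to find this region. This is the phenomenon of Lebesgue's thorn in potential theory (see Itô and McKean, 1965). The additional difficulty here is that the drift could guide the iterates into the thorn. The factor $v^6$ prevents this: the drift mainly pushes the iterates onto the nearly flat floor $v=0$, and moves $u$ too little to overcome the transience of the noise.

To make this precise, write $\theta=(x,u,v,y)\in\mathbb R\times\mathbb R^3\times\mathbb R\times\mathbb R^{d-5}$. Let $D=|u|^2+v^2$ and $z=|y|^2/|\theta|^2$, and define

$$R=\underbrace{v^6(D-x^{12b})}_{R_1}+\underbrace{|y|^2|\theta|^{2N}}_{R_2}+\underbrace{|\theta|^{48b+2}}_{R_3},\tag{4}$$

$$V=x^{2b}|u|^{-1/2}D^{1/12},\qquad W=|\theta|^me^{-\Lambda z}.$$

Set $V(0)=W(0)=0$, and set $V=\infty$ at the other points with $u=0$. The parameters are chosen as follows.

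- If $q=2$, take $N=1$, $m=2$, $\Lambda=0$ and $b=2$.
- If $2<q<(d-1)/2$, take $m=N(d-5)-d$ and $\Lambda=mN/2$, with the integer $N$ so large that $m\ge4$ and $2+\frac{m-2}{2N+2}\ge q$. Then take an integer $b\ge m/2+2$.

**Lemma 2.** *There are $\delta,c,C>0$ such that, whenever $V(\theta)+W(\theta)\le\delta$ and $0\le\alpha\le1$, both $U=W$ and $U=V+W$ satisfy*

$$\mathbb E\,U\big(\theta-\alpha\nabla R(\theta)-\alpha\xi\big)\le U(\theta)-c\alpha|\theta|^{m+48b}+C\alpha^q,\qquad\xi\sim N(0,I_d).$$

The functions $V$ and $W$ do not depend on $\alpha$. This is why no way of choosing the learning rates can help.

**Remark 1.** For $q=2$, the proof treats the gradient step and the noise step separately. It therefore also covers $\theta_{k+1}=\theta_k-\alpha_k\nabla R(\theta_k)-s_k\xi_{k+1}$, where $\alpha_k\le1$ and $s_k$ are both chosen adaptively and the budget is placed on $\sum s_k^2$. Growing batch sizes and injected Gaussian perturbations of bounded total variance thus stall as well.

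## 3 Restarting

Subsection 3.1 states the restart rule and its guarantee. Subsection 3.2 gives the escape estimate behind the guarantee and shows where the dimension enters.

### 3.1 Restart Algorithm

Fix $1<q\le2$. A *plan* is a rule for finitely many steps which chooses each learning rate from a finite set of dyadic rationals in $[0,1]$, as a Borel function of the iterates since the plan began. Its *cost* is the largest possible value of $\sum\alpha_k^q$.

Fix a small $\epsilon_0>0$, and set a counter $i_n=1$ for each integer $n\ge2$. In cycle $j=1,2,\ldots$, do the following.

1. **Descend.** Take $M_j$ steps at rate $1/M_j$, where $M_j^{1-q}\le\epsilon_02^{-j}$.
2. **Probe.** Use the steps of Lemma 7 below to fit a polynomial model $\hat R_j$. Let $S_j$ be the iteration at which the probe ends.
3. **Trigger.** Call $n\in\{2,\ldots,j\}$ *ready* if some plan meets both of these conditions:
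   - it has at most $j$ steps, rates in $2^{-j}\mathbb Z$, and cost at most $\epsilon_0(ni_n)^{-q}$;
   - run on the model $\hat R_j$ from $\theta_{S_j}$, with probability at least $1/(ni_n)$ it lowers $\hat R_j$ by $1/n$ while staying within distance $1/\log n$ of $\theta_{S_j}$.
4. **Restart.** If any $n$ is ready, take the one with the least $ni_n$, breaking ties by $n$. Run its best plan on the actual problem, and increase $i_n$ by one.

The best plan is found by backward induction over finitely many steps and actions, so it depends measurably on the observations. Every update is an SGD step (1), and the rule has no prior knowledge of $R$.

**Theorem 3.** *Let $d\le4$, $1<q\le2$ and $\epsilon>0$. For sufficiently small $\epsilon_0$, the rule above satisfies $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^q\le\epsilon$. Moreover, for every analytic $R$ and every $\theta_0$, almost surely on the event that the iterates are bounded, every accumulation point of $\{\theta_{S_j}\}$ is a local minimizer of $R$.*

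A convergent sequence is bounded and has the same limit as its subsequences. Theorems 1 and 3 therefore give our main result.

**Corollary 4.** *Problem 1 has a solution if and only if $d\le4$.*

**Remark 2.** The iterates are almost surely bounded if $R$ is coercive with a Lipschitz gradient. If the stationary points are also isolated, then the iterates converge (see Benaïm, 1999). In that case, Theorem 3 gives almost sure convergence to a local minimizer.

### 3.2 Mathematical Details

Theorem 3 rests on the following estimate. Its content is that the exponents of the cost and of the success probability do not depend on how degenerate the saddle is.

**Proposition 5.** *Let $d\le4$ and $q>1$. Let $R$ be analytic, and suppose $\theta^*$ is not a local minimizer. There are $C,\vartheta,r_0>0$ such that, for all $r,\eta\in(0,r_0]$, some plan of cost at most $Cr^q$ has the following property. From any start within distance $r$ of $\theta^*$, with probability at least $\sqrt r$, it reaches $\{R\le R(\theta^*)-\eta\}$ while staying within distance $C(r+\eta^\vartheta)$ of $\theta^*$.*

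Attempts at the scales $r_i\asymp1/i$ have summable costs, while their success probabilities have a divergent sum.

The number four arises as $1+1+2$. The set $\{R<R(\theta^*)\}$ contains a curve, so only $d-1$ coordinates must be steered. Unless an escape is already available, a suitably tuned drift removes one more dimension. Finally, noise is recurrent in two dimensions. The next lemma makes the last two steps precise.

**Lemma 6.** *Let $H\ge0$ be a nonzero homogeneous polynomial of degree $\ell\ge1$ on $\mathbb R^k$, where $1\le k\le3$, and let $\lambda>0$. There are $\beta>0$ and a smooth positive function $\Psi$ on $\mathbb R^k\setminus\{0\}$, homogeneous of degree $-\lambda$, such that*

$$\tfrac12\Delta\Psi-\beta\langle\nabla H,\nabla\Psi\rangle>0\quad\text{on the unit sphere.}$$

Lyapunov functions of this form come from the stability theory of linear stochastic systems (Khasminskii, 1967; Arnold, 1984). The proof also uses the relation between mean energy and the volume of sublevel sets, which is familiar from singular learning theory (Watanabe, 2009).

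The last ingredient is that a local model can be learned at negligible cost.

**Lemma 7.** *For each $j$, there are a finite deterministic sequence of rates in $[0,1]$ with $\sum\alpha_k^q\le\epsilon_02^{-j}$ and a polynomial $\hat R_j$ computed from the resulting observations, with the following property. Suppose the partial derivatives of $R$ of orders $1,\ldots,j+1$ are bounded by $j^{2j}$ on the unit ball about the starting point. Then, with probability at least $1-2^{-j}$, on the unit ball about the final point, $\nabla\hat R_j$ is within $2^{-j}$ of the degree $j-1$ Taylor polynomial of $\nabla R$ at that point.*

## 4 Conclusions

Under the Robbins–Monro condition and standard Gaussian noise, restarts triggered by the data can make SGD avoid every non-minimizer of every analytic risk exactly when $d\le4$. From dimension five on, one polynomial defeats every rule, so the failure cannot be attributed to a poor choice of learning rate.

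Theorem 3 is an existence result. Its rule is computationally expensive, and we give no bound on its running time. Three questions remain open. We do not know whether a deterministic schedule can replace the triggers for $d\le4$. We have not determined the smallest $q$ for which avoidance is possible when $d\ge5$. Finally, the critical dimension may be different for discrete noise, such as that produced by subsampling a finite data set.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. We use four standard facts.

- **(F1)** (Robbins and Siegmund, 1971.) Suppose non-negative adapted sequences satisfy $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+Z_k$. Then, almost surely on $\{\sum Z_k<\infty\}$, $X_k$ converges and $\sum Y_k<\infty$.
- **(F2)** (Lévy's Borel–Cantelli lemma.) If events $E_j$ are adapted to a filtration $\{\mathcal H_j\}$, then infinitely many of them occur almost surely on $\{\sum_j\mathbb P[E_j\mid\mathcal H_{j-1}]=\infty\}$.
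- **(F3)** (Curve selection; Łojasiewicz, 1965.) If $R$ is analytic and $0$ lies in the closure of $\{R<0\}$, then there is an analytic curve $\gamma$ with $\gamma(0)=0$ and $R(\gamma(s))<0$ for all small $s>0$.
- **(F4)** (Gradient inequality; Łojasiewicz, 1965.) If $R$ is analytic and $R(0)=0$, then $|\nabla R|\ge|R|^{1-\vartheta}$ near $0$ for some $\vartheta\in(0,1)$.

### Proof of Lemma 2

At $\theta=0$ the claim follows by scaling, because $V$ and $W$ have finite Gaussian means and are homogeneous of degrees at least $q$. So let $\theta\ne0$, which forces $u\ne0$.

In this proof, $o(1)$ is uniform over $\{V+W\le\delta\}$ as $\delta\to0$. Since $W\ge c|\theta|^m$ and $V\ge x^{2b}|u|^{-1/3}$,

$$|\theta|=o(1)\qquad\text{and}\qquad x^{12b}\le\delta^6D.\tag{5}$$

In particular, $R_1=(1+o(1))v^6D\ge0$. Let $\tilde\theta=\theta-\alpha\nabla R(\theta)$.

*Step 1: the gradient step does not increase $V$.* We have $\nabla R=(A_xx,\,A_uu,\,A_vv,\,A_yy)$, where

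$$A_0=2N|y|^2|\theta|^{2N-2}+(48b+2)|\theta|^{48b},$$

$$\begin{aligned}A_x&=A_0-12b\,x^{12b-2}v^6,&\qquad A_u&=A_0+2v^6,\\A_v&=A_u+6v^4(D-x^{12b}),&\qquad A_y&=A_0+2|\theta|^{2N}.\end{aligned}\tag{6}$$

All of these coefficients are $o(1)$. If $x=0$, then $V(\tilde\theta)=0$. Otherwise, consider the segment $\theta-s\nabla R(\theta)$ for $0\le s\le1$. Put $\tilde A=A/(1-sA)$ for each coefficient $A$, and let $\pi_s$ be the value of $v^2/D$ along the segment. Then

$$\frac{d}{ds}\log V=-2b\tilde A_x+\frac13\tilde A_u-\frac{\pi_s}{6}\big(\tilde A_v-\tilde A_u\big).$$

The map $A\mapsto\tilde A$ has derivative $1+o(1)$. Hence, by (5) and (6),

$$\tilde A_x=\tilde A_0+o(1)v^6,\qquad\tilde A_u=\tilde A_0+(2+o(1))v^6,\qquad\tilde A_v-\tilde A_u=(6+o(1))v^4D.$$

Also $\pi_s=(1+o(1))v^2/D$. Therefore

$$\frac{d}{ds}\log V=-\Big(2b-\frac13\Big)\tilde A_0+\Big(\frac23-1+o(1)\Big)v^6\le0,$$

and $V(\tilde\theta)\le V(\theta)$.

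*Step 2: the gradient step decreases $W$.* We have $\langle\nabla z,\theta\rangle=0$ and $|\nabla z|^2=4z(1-z)/|\theta|^2$. Direct computation gives

$$\begin{aligned}
\langle\nabla W,\nabla R_1\rangle&=W|\theta|^{-2}(m+2\Lambda z)\,v^6\big(8D-(6+12b)x^{12b}\big),\\
\langle\nabla W,\nabla R_2\rangle&=W|\theta|^{-2}\big(m(2N+2)-4\Lambda(1-z)\big)R_2,\\
\langle\nabla W,\nabla R_3\rangle&=W|\theta|^{-2}\,m(48b+2)R_3.
\end{aligned}$$

By (5) and $4\Lambda\le2mN$, it follows that $\langle\nabla W,\nabla R\rangle\ge c|\theta|^{m-2}R$.

Next, $|\nabla R_1|^2\le C(v^{10}D^2+v^{12}D)=o(1)R_1$. Likewise $|\nabla R_2|^2=o(1)R_2$ and $|\nabla R_3|^2=o(1)R_3$. The Hessian of $W$ is at most $C|\theta|^{m-2}$ along the segment, so Taylor's theorem gives

$$W(\tilde\theta)\le W(\theta)-c\alpha|\theta|^{m-2}(R_2+R_3).\tag{7}$$

*Step 3: the Laplacian of $V$.* Because $u\in\mathbb R^3$,

$$\Delta V=V\left[\frac{2b(2b-1)}{x^2}-\frac1{4|u|^2}+\frac7{36D}\right]\le V\left[\frac{4b^2}{x^2}-\frac1{18|u|^2}\right].$$

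The right side is positive only if $|u|\ge|x|/(9b)$. Hence, almost everywhere on $\mathbb R^d$,

$$\Delta V\le C|x|^{2b-5/2}D^{1/12}\le C|\theta|^{2b-7/3}.\tag{8}$$

Locally, the first derivatives of $V$ are $O(|u|^{-3/2})$ and the second derivatives are $O(|u|^{-5/2})$. Since $\{u=0\}$ has codimension three, the distributional Laplacian has no singular part. Also, $V$ is continuous at $\tilde\theta$. The heat equation therefore gives, for both choices of $U$,

$$\mathcal N:=\mathbb E\,U(\tilde\theta-\alpha\xi)-U(\tilde\theta)=\frac12\int_0^{\alpha^2}\mathbb E\,\Delta U(\tilde\theta+\sqrt t\,\xi)\,dt.\tag{9}$$

If $q=2$, then $\Delta W=2d$, so $\mathcal N\le C\alpha^2$. Together with Steps 1 and 2, this proves the lemma in that case.

*Step 4: the case $q>2$.* We have $\Delta z=(2(d-5)-2dz)/|\theta|^2$. By the choice of $m$ and $\Lambda$,

$$\Delta W=W|\theta|^{-2}\big[-2m+2\Lambda dz+4\Lambda^2z(1-z)\big]\le|\theta|^{m-2}(-c+Cz).\tag{10}$$

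The function $\Delta W$ is $C^1$ and homogeneous of degree $m-2$. Moreover, $|\tilde\theta-\theta|\le\alpha$ and $2b-7/3\ge m$. So (8) and (9) give

$$\mathcal N\le\frac{\alpha^2}2\Delta W(\theta)+C\alpha^3(|\theta|+\alpha)^{m-3}+C\alpha^2(|\theta|+\alpha)^m.$$

Fix a large $K\ge1$. If $|\theta|^{2N+2}\le K\alpha$, then

$$\mathcal N\le C\alpha^2(|\theta|+\alpha)^{m-2}\le C_K\,\alpha^{2+\frac{m-2}{2N+2}}\le C_K\,\alpha^q.$$

Otherwise $\alpha=o(|\theta|)$. The last two terms in the bound for $\mathcal N$ are then $o(1)\alpha^2|\theta|^{m-2}$, and the negative term in (10) absorbs them. Thus

$$\mathcal N\le C\alpha^2z|\theta|^{m-2}\le(C/K)\,\alpha|\theta|^{m-2}R_2.$$

For large $K$, the $R_2$ term in (7) absorbs this. In both cases the $R_3$ term in (7) remains, which proves the lemma. ∎

### Proof of Theorem 1

Take $R$ from (4). It is coercive because $R_3$ dominates $R_1$ at infinity and $R_2\ge0$. On the curve $u=0$, $y=0$, $v^2=x^{12b}/2$, we have $R=-x^{48b}/16+O(x^{48b+2})$. So the origin is stationary and is not a local minimizer.

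To see that it is isolated, let $\theta\ne0$ be a nearby stationary point. By (6), $u=0$ and $y=0$. Also $v\ne0$, since otherwise $A_x>0$ and $x=0$. Then $A_v=0$, that is, $A_0+8v^6=6v^4x^{12b}$. So $x\neq0$, and hence $A_x=0$, that is, $A_0=12b\,x^{12b-2}v^6$. These two equations give $v^2\asymp x^{12b}$ and $A_0\asymp x^{48b-2}$. But the definition of $A_0$ gives $A_0\asymp x^{48b}$, a contradiction.

Now let $U=V+W$. We claim that every rule with $\sum\alpha_k=\infty$ satisfies

$$\mathbb P[\theta_k\not\to0]\le C_0\Big(\mathbb E\,U(\theta_0)+\mathbb E\sum_k\alpha_k^q\Big).\tag{11}$$

We may assume that the right side is finite. Let $T$ be the first $k$ such that $U(\theta_k)>\delta$ or $\alpha_k>1$. By Lemma 2,

$$\mathbb E\,U(\theta_{k\wedge T})\le\mathbb E\,U(\theta_0)+C\,\mathbb E\sum_i\alpha_i^q.$$

Also, $\mathbb P[\text{some }\alpha_k>1]\le\mathbb E\sum\alpha_k^q$. By Markov's inequality, $\mathbb P[T<\infty]$ is at most the right side of (11).

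Apply (F1) to $W(\theta_{k\wedge T})$. Almost surely on $\{T=\infty\}$, the sequence $W(\theta_k)$ converges and $\sum\alpha_k|\theta_k|^{m+48b}<\infty$. Since $\sum\alpha_k=\infty$, we get $\liminf|\theta_k|=0$. Hence $W(\theta_k)\to0$, and so $\theta_k\to0$. This proves (11).

Part 2 follows, because homogeneity gives $\mathbb E\,U(r\xi)\le Cr^2$.

For part 1, let $B^*$ be the essential supremum of $\sum\alpha_k^q$. Fix $0<\varepsilon<\min\{B^*,1/(2C_0)\}$. For some $k$, the event

$$E=\Big\{\sum_{i<k}\alpha_i^q\le B^*-\varepsilon<\sum_{i\le k}\alpha_i^q\Big\}\in\mathcal F_k$$

has positive probability. On $E$ we have $\alpha_k>0$ and $\sum_{i>k}\alpha_i^q\le\varepsilon$ almost surely. The set $\{U<\varepsilon\}$ has non-empty interior, and on $E$ the iterate $\theta_{k+1}$ is conditionally a non-degenerate Gaussian. So $E\cap\{U(\theta_{k+1})<\varepsilon\}$ has positive probability. Conditionally on this event, (11) applied from time $k+1$ shows that $\theta_i\to0$ with probability at least $1-2C_0\varepsilon>0$. ∎

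### Proof of Lemma 6

If $k\le2$, take $\Psi=|u|^{-\lambda}$ and $\beta=1$. By Euler's identity, the expression in the lemma equals $\frac12\lambda(\lambda+2-k)+\lambda\ell H$, which is positive.

Let $k=3$, and write $\Psi(u)=|u|^{-\lambda}\phi(u/|u|)$. On the unit sphere $\mathbb S$, the expression equals

$$\mathcal A\phi+\tfrac12\lambda(\lambda-1)\phi,\qquad\mathcal A\phi=\tfrac12\Delta_{\mathbb S}\phi-\beta\langle\nabla_{\mathbb S}H,\nabla_{\mathbb S}\phi\rangle+\lambda\ell\beta H\phi.$$

The elliptic operator $\mathcal A$ is self-adjoint for the probability measure $\mu_\beta\propto e^{-2\beta H}$ on $\mathbb S$. Let $\phi$ be its top eigenfunction, which is smooth and positive. Testing the Rayleigh quotient on the constant function shows that the top eigenvalue is at least $\lambda\ell\beta\int H\,d\mu_\beta$. It therefore suffices to find $\beta$ with

$$2\beta\int H\,d\mu_\beta>\frac{1-\lambda}{\ell}.\tag{12}$$

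Let $Z(\beta)=\int_{\mathbb S}e^{-2\beta H}$. The left side of (12) is $-\beta Z'(\beta)/Z(\beta)$. If (12) failed for all $\beta\ge1$, then $Z(\beta)\ge Z(1)\beta^{-(1-\lambda)/\ell}$ for all $\beta\ge1$.

On the other hand, choose a unit vector $e$ with $H(e)>0$. On each line parallel to $e$, $H$ is a polynomial of degree $\ell$ with leading coefficient $H(e)$. It is thus at least $H(e)$ times the $\ell$-th power of the distance to its nearest complex root. So the integral of $e^{-2\beta H}$ along the line is at most $C\beta^{-1/\ell}$. Since $H$ is non-decreasing along rays,

$$Z(\beta)\le3\int_{|u|\le1}e^{-2\beta H(u)}\,du\le C\beta^{-1/\ell}.$$

The two bounds on $Z$ are incompatible for large $\beta$. ∎

### Proof of Proposition 5

Assume $\theta^*=0$ and $R(0)=0$. Here $o(1)$ refers to $r\to0$. Put

$$L=\log(1/r),\qquad h=L^{-2},\qquad\rho_0=rL^{-6}.$$

The plan uses two kinds of moves. A *kick* of size $\alpha$ is a single step at rate $\alpha$. A *quench* of duration $\tau$ consists of $\lfloor\tau/a\rfloor$ steps at a very small dyadic rate $a$.

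By the inequalities of Doob and Gronwall, as $a\to0$ a quench converges in probability to the gradient flow. The convergence is uniform over bounded durations and flow paths in the unit ball. The cost of a quench is at most $\tau a^{q-1}$, which tends to zero. Below, the number and durations of the quenches are bounded in terms of $r$, and $a$ is chosen last. We may therefore assume that all quenches together cost at most $r^q$, and that each tracks the flow within $\eta e^{-L^2}$ with conditional probability at least $1-e^{-L^2}$.

If a quench fails to track the flow, or a move misses its stated aim, the plan *gives up* and uses rate zero from then on.

*Step 1: coordinates along an escape curve.* Take $\gamma$ from (F3). Rotate so that its leading Taylor coefficient points along the positive first axis, which does not change the law of the noise. The curve then has the form $(t,g(t))$ for small $t>0$, where $g$ is a convergent fractional power series with all exponents greater than one. In particular, $g'=o(1)$ and $g''=O(1/t)$.

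Write $\theta=(t,g(t)+u)$ with $u\in\mathbb R^{d-1}$. This change of variables is bi-Lipschitz and preserves volume. Expand

$$R(t,g(t)+u)=\sum_{\ell\ge0}F_\ell(t,u),$$

where $F_\ell$ is homogeneous of degree $\ell$ in $u$. The coefficients of $F_\ell$ are convergent fractional power series in $t$. So, if $F_\ell\not\equiv0$, there are $e_\ell\ge0$ and a nonzero form $H_\ell$ such that, coefficient by coefficient,

$$F_\ell=t^{e_\ell}\big(H_\ell+o(1)\big),\qquad\partial_tF_\ell=O(t^{e_\ell-1}).$$

Here $H_0$ is a negative constant and $e_0>0$.

Fix an integer $n\ge e_0$, and let $\mathcal J=\{\ell\le n:F_\ell\not\equiv0\}$. Put $\lambda=1/(4n^2)$. For each $\ell\in\mathcal J$ with $H_\ell\ge0$, take $\beta$ and $\Psi$ from Lemma 6. This is where we need $d-1\le3$. We then choose a large constant $A$, and finally take $r$ small.

The plan begins with a kick of size $r$. With probability at least $cL^{-18}$, it lands in $\{|t-2r|\le r/2,\ |u|\le\rho_0\}$. We will see that $t$ then stays in $[r,3r]$ until the last step. If $d=1$, we already have $R\le-cr^{e_0}$ and go directly to Step 5.

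*Step 2: dominant scales.* For $\ell\in\mathcal J$, define the interval

$$I_\ell=\big\{\rho\in(0,\rho_0]:\ r^{e_\ell}\rho^\ell\ge A\,r^{e_i}\rho^i\ \text{ for all }i\in\mathcal J\setminus\{\ell\}\big\}.$$

These intervals are disjoint, and $I_0$ contains all sufficiently small $\rho$. If $\ell\ge1$ and $\rho\in I_\ell$, then $\rho\ge r^{e_\ell}\rho^\ell\ge r^{e_0}\ge r^n$.

Suppose that $t\in[r,3r]$ and that $|u|$ is within a factor of two of a point of $I_\ell$. With $\omega=u/|u|$,

$$R=t^{e_\ell}|u|^\ell\big(H_\ell(\omega)+\mathrm{err}\big),\qquad\nabla R=t^{e_\ell}|u|^{\ell-1}\big((0,\nabla H_\ell(\omega))+\mathrm{err}\big).\tag{13}$$

Here and below, $|\mathrm{err}|\le C/A+o(1)$, with $C$ independent of $A$. Indeed, the other terms indexed by $\mathcal J$ are smaller by a factor $C/A$. The terms of degree above $n$ contribute $O(|u|^{n+1})=o(r^{e_0})$ to both $R$ and $|u||\nabla R|$. The first component of the gradient is $\sum_i(\partial_tF_i-\langle g',\nabla_uF_i\rangle)$, which is negligible because $|u|=o(r)$ and $g'=o(1)$.

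Denote the endpoints of $I_\ell$ by $\rho_-\le\rho_+$, and call $I_\ell$ *long* if $\rho_+\ge4A\rho_-$. In particular, $I_0$ is long. A scale lying in no $I_\ell$ is within a factor $A$ of one of the finitely many scales at which two of the monomials $r^{e_i}\rho^i$ are equal. Hence the part of $(0,\rho_0]$ outside the long intervals has logarithmic length at most $\log K$, for some $K$ independent of $r$.

*Step 3: moving between intervals.* The plan visits the long intervals in decreasing order of scale. On arrival at $I_\ell$, we will have $|u|\le K\rho_+$. This holds for the first long interval by Steps 1 and 2.

Take a kick of size $\rho_+$. For any fixed non-empty open subset of the unit ball, with probability at least $c$ the new value of $u/\rho_+$ lies in that subset and $t$ changes by at most $\rho_+$. There are two cases.

- If $H_\ell$ takes a negative value, aim at $\frac12<|u|/\rho_+<1$ with $H_\ell(\omega)<\frac12\min_{|\omega'|=1}H_\ell(\omega')$. By (13), we then have $R\le-cr^{e_0}$, and we go to Step 5. This case occurs at $I_0$ at the latest.
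- If $H_\ell\ge0$, aim at $\frac1{2A}<|u|/\rho_+<\frac1A$. Then use Step 4 to reach $|u|\le\rho_-$, which meets the arrival condition for the next long interval.

*Step 4: crossing an interval with $H_\ell\ge0$.* In this case $\ell\ge2$, so (13) gives $|\nabla R|\le C|u|$. A *round* starting from $(t,u)$ consists of a quench of duration $\beta h^2t^{-e_\ell}|u|^{2-\ell}$, followed by a kick of size $h|u|$. The plan gives up if the noise in this kick has norm greater than $L$.

By (13), the quench moves the iterate by $O(h^2|u|)$ and changes $u$ by $-h^2|u|\big(\beta\nabla H_\ell(\omega)+\mathrm{err}\big)$.

Write the noise in the kick as $(\xi^{(1)},\xi^{(2)})\in\mathbb R\times\mathbb R^{d-1}$. The kick changes $u$ by $-h|u|\zeta+o(h^2|u|)$, where $\zeta=\xi^{(2)}-g'\xi^{(1)}$ and $g'$ is evaluated just before the kick. The remainder accounts for the gradient, which contributes $O(h|u|^2)$, and for the curvature of $g$, which contributes $O(h^2|u|^2L^2/r)$. So the value $u'$ after the round satisfies

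$$u'/|u|=\omega-h\zeta-h^2\big(\beta\nabla H_\ell(\omega)+\mathrm{err}\big).$$

After truncation of the noise at $L$, the vector $\zeta$ is symmetric, has covariance $I+o(1)$ and has bounded third moments. Also $h|\zeta|=o(1)$, and the probability of giving up in the round is $o(h^2)$. Taylor's theorem and Lemma 6 now give, for large $A$,

$$\mathbb E\big[\Psi(u');\ \text{the plan does not give up}\big]\ge(1+ch^2)\,\Psi(u).\tag{14}$$

Repeat rounds until $|u|$ leaves $(\rho_-,\rho_+)$, for at most $\lceil L^6\rceil$ rounds. Let $P$ be the probability of leaving through the lower end, and choose $c_1,C_1$ with $c_1\le|u|^\lambda\Psi(u)\le C_1$. On leaving through the lower end we have $|u|\ge\rho_-/2$. Optional stopping in (14) gives

$$c_1A^\lambda\rho_+^{-\lambda}\le C_1(2/\rho_-)^\lambda P+C_1\rho_+^{-\lambda}+C_1\rho_-^{-\lambda}(1+ch^2)^{-L^6}.$$

The last term is $o(1)$, because $\rho_-\ge r^n$ and $h^2L^6=L^2$. Taking $A$ so large that $c_1A^\lambda\ge3C_1$, we obtain $P\ge c\rho_-^\lambda\ge cr^{n\lambda}$.

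Each round changes $t$ by $O(hL\rho_0)$, so all rounds together change it by $O(L^5\rho_0)=o(r)$. This justifies the assumption $t\in[r,3r]$.

*Step 5: the final descent.* We now have $|\theta|\le4r$ and $R(\theta)\le-cr^{e_0}$. Along the gradient flow, (F4) gives

$$\frac{d}{d\tau}|R|^\vartheta\ge\vartheta\left|\frac{d\theta}{d\tau}\right|.$$

So the flow reaches $\{R\le-2\eta\}$ within length $(2\eta)^\vartheta/\vartheta$. By (F4) again, the time this takes is bounded in terms of $r$. One last quench therefore reaches $\{R\le-\eta\}$ with probability at least $1/2$, within the stated distance of the origin.

*Step 6: totals.* Step 3 is used at most $n+1$ times and Step 4 at most $n$ times. The success probability is thus at least

$$cL^{-18}r^{n^2\lambda}=cL^{-18}r^{1/4}\ge\sqrt r.$$

The cost is at most $2r^q+(n+1)\rho_0^q+n\lceil L^6\rceil(h\rho_0)^q\le Cr^q$.

Finally, the kick sizes are bounded below in terms of $r$. They can therefore be rounded to a finite set of dyadic rationals with relative error $o(1)$, which affects none of the estimates. ∎

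### Proof of Lemma 7

Let $J=\binom{j-1+d}{d}$. Take $J$ steps at a small rate $h$. After each one, take $M$ steps at rate zero and average the $M$ observed gradients. Interpolate these $J$ averages by a vector polynomial $p$ of degree at most $j-1$, setting $p=0$ if the interpolation problem is singular. With $\bar\theta$ the final point, define

$$\hat R_j(\bar\theta+w)=\int_0^1\langle p(\bar\theta+sw),w\rangle\,ds.$$

Center the $J$ nodes at the starting point and divide by $h$. The scaled nodes have joint density at most one. They are also tight, uniformly over small $h$ and over all $R$ satisfying the hypothesis. The interpolation determinant is a nonzero polynomial in the scaled nodes. Hence, with probability at least $1-2^{-j-1}$, the scaled nodes and the inverse of their interpolation matrix are bounded by a constant depending only on $j$ and $d$.

On this event, each coefficient of $p$ about $\bar\theta$ differs from the corresponding Taylor coefficient of $\nabla R$ by at most $C_jh^{-(j-1)}(h^j+\varepsilon_M)$. Here $\varepsilon_M$ is the largest error among the $J$ averages. Choose $h$ small, with $Jh^q\le\epsilon_02^{-j}$, and then choose $M$ large.

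The map $p\mapsto\nabla\hat R_j$ is linear, and it fixes the Taylor polynomial of $\nabla R$. The claim follows. ∎

### Proof of Theorem 3

Each cycle contributes at least one to $\sum\alpha_k$. Each pair $(n,i_n)$ is used at most once, so

$$\sum_k\alpha_k^q\le\epsilon_0\Big(2+\sum_{n\ge2}\sum_{i\ge1}(ni)^{-q}\Big)\le\epsilon$$

for small $\epsilon_0$. All rates are at most one, so $\sum\alpha_k^2\le\epsilon$ as well.

Fix an integer $K$. The following statements hold almost surely on the event $\{\sup_k|\theta_k|\le K\}$.

*The risk converges.* Replace $R$ by a smooth, compactly supported function which agrees with it on $\{|\theta|\le K+1\}$. This does not change the iterates on our event. For the modified function, $\mathbb E[R(\theta_{k+1})\mid\mathcal F_k]\le R(\theta_k)+C\alpha_k^2$. After adding a constant, (F1) shows that $R(\theta_k)$ converges. We now return to the original $R$.

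*The models are accurate.* By analyticity, the derivatives of order $i\ge1$ of $R$ are bounded by $C^ii!$ on $\{|\theta|\le K+1\}$. So the hypothesis of Lemma 7 holds for large $j$, and Taylor series converge geometrically on balls of a fixed radius $\rho\in(0,1]$. By the Borel–Cantelli lemma, for all but finitely many $j$,

$$\sup_{|\theta-\theta_{S_j}|\le\rho}|\nabla\hat R_j(\theta)-\nabla R(\theta)|\le\delta_j:=C2^{-j}.\tag{15}$$

Suppose (15) holds. Run a plan of at most $j$ steps from $\theta_{S_j}$, stopped on leaving this ball. The Kullback–Leibler divergence between its path laws under $R$ and $\hat R_j$ is at most $j\delta_j^2/2$, so their total variation distance is at most $\sqrt j\,\delta_j$. Within the ball, the increments of $R$ and $\hat R_j$ from $\theta_{S_j}$ differ by at most $\delta_j$. Both errors are $o(j^{-2})$, whereas $ni_n\le j^2$ in cycle $j$.

*Each large $n$ is used finitely often.* Fix $n$ with $1/\log n\le\rho$. Consider a late cycle in which (15) holds and $n$ is used for the $i$-th time. The plan then lowers $R$ by at least $1/(2n)$ with conditional probability at least $1/(2ni)$. These probabilities have a divergent sum over $i$. If $n$ were used infinitely often, (F2) would give infinitely many such drops, contradicting the convergence of $R(\theta_k)$.

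*Accumulation points are minimizers.* Suppose $\theta^*$ is an accumulation point of $\{\theta_{S_j}\}$ which is not a local minimizer. Take $C,\vartheta,r_0$ from Proposition 5. Choose a large $n$, let $i$ be the final value of its counter, and set

$$r=\frac{(\epsilon_0/C)^{1/q}}{ni},\qquad\eta=\frac3n.$$

If $n$ is large enough then, whatever the value of $i\ge1$,

$$r,\eta\le r_0,\qquad\sqrt r\ge\frac2{ni},\qquad C(r+\eta^\vartheta)\le\frac1{2\log n}.$$

Proposition 5 supplies one fixed plan of cost at most $\epsilon_0(ni)^{-q}$. For large $j$, it has at most $j$ steps and its rates lie in $2^{-j}\mathbb Z$. By (15) and the comparison following it, this plan makes $n$ ready whenever $j$ is large and $\theta_{S_j}$ is sufficiently close to $\theta^*$.

Thus $n$ is ready in infinitely many cycles. In each of them, the rule uses a pair $(n',i')$ with $n'i'\le ni$. There are only finitely many such pairs, and each is used at most once. This is a contradiction. Taking the union over $K$ completes the proof. ∎
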